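# Learning Whole Linear Label Rankings under Bounded Noise with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear sorting function ranks $k$ labels by sorting the coordinates of $Wx$, where $x\in\mathbb R^d$ and $W\in\mathbb R^{k\times d}$. We study learning such a function from rankings in which each pair is inverted with probability at most $\eta<1/2$. For Gaussian features, Fotakis, Kalavasis, Kontonis and Tzamos (NeurIPS 2022) learn the top $r$ positions efficiently from $\widetilde O(dkr/(\epsilon(1-2\eta)^6))$ samples. They ask whether an efficient algorithm can avoid the resulting $dk^2$ dependence for the whole ranking. We give a proper polynomial-time algorithm that learns the whole ranking from $\widetilde O(dk/(\epsilon(1-2\eta)^3))$ samples, under every isotropic log-concave marginal. We also show that $\Omega(dk/(\epsilon(1-2\eta)^2))$ samples are necessary, even for the top label and Gaussian features. Thus, for fixed $\eta$, the sample complexity is $\widetilde\Theta(dk/\epsilon)$ for every $r$, and it is attained in polynomial time.

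## 1 Introduction

### 1.1 Background and Motivation

In label ranking, a learner sees feature vectors together with orderings of $k$ labels, and must predict the ordering for a new feature vector. We ask how many noisy examples a polynomial-time learner needs to predict the entire ordering correctly.

**Linear Sorting Functions.** A matrix $W\in\mathbb R^{k\times d}$ with distinct rows $W_1,\dots,W_k$ defines the linear sorting function (LSF) $\sigma_W$, which lists the labels in decreasing order of $W_i\cdot x$ [HPRZ03].

**The Noise Model.** We use the model of [FKKT22], with a wider class of marginals.

**Definition 1** (Noisy Linear Label Ranking Distribution). *Let $\eta\in[0,1/2)$. A distribution $\mathcal D$ of pairs $(x,\pi)\in\mathbb R^d\times\mathbb S_k$ is $\eta$-noisy with ground truth $W^\star$ if:*

1. *$x$ is isotropic and log-concave;*
2. *for every $x$ and every $i\ne j$, the conditional probability that $\pi$ and $\sigma_{W^\star}(x)$ order $i,j$ differently is at most $\eta$.*

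The errors may depend on $x$ and may be arbitrarily correlated across pairs. The *top-$r$ disagreement* of a hypothesis is the probability that its first $r$ positions are not exactly those of $\sigma_{W^\star}(x)$.

For Gaussian $x$, [FKKT22, Theorem 2] achieves top-$r$ disagreement $\epsilon$ with $\widetilde O\big(\frac{dkr}{\epsilon(1-2\eta)^6}\log\frac1\delta\big)$ samples. For $r=k$ this is quadratic in $k$. The authors note that a linear dependence suffices when running time is ignored, and leave open whether an efficient algorithm can beat the quadratic bound.

### 1.2 Our Results

**Learning the Whole Ranking.** Our main theorem answers this question.

**Theorem 1** (Learning the Whole Ranking). *Let $d,k\ge2$, $\eta\in[0,1/2)$ and $\epsilon,\delta\in(0,1)$. There is an algorithm that draws*
$$N=\widetilde O\left(\frac{dk}{\epsilon(1-2\eta)^3}\log\frac2\delta\right)$$
*samples from any $\eta$-noisy distribution, runs in time $\mathrm{poly}(N)$, and outputs $W\in\mathbb R^{k\times d}$ such that, with probability at least $1-\delta$,*
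$$\Pr_x[\sigma_W(x)\ne\sigma_{W^\star}(x)]\le\epsilon .$$
*In particular, the top-$r$ disagreement is at most $\epsilon$ for all $r$ simultaneously.*

Compared with [FKKT22, Theorem 2], this removes the factor $r$, allows every isotropic log-concave marginal, and halves the exponent of $1-2\eta$. It needs no conditioning or general-position assumption on $W^\star$.

**A Lower Bound for Gaussian Features.** The $\Omega(dk/\epsilon)$ lower bound of [FKKT22] uses a worst-case marginal. We prove one that holds within the model.

**Theorem 2** (Lower Bound). *There is an absolute constant $c>0$ with the following property. Let $d\ge3$, $k\ge8$, $\eta\in[0,1/2)$ and $\epsilon\le c$. Suppose that an algorithm, possibly inefficient or improper, achieves top-1 disagreement $\epsilon$ with probability $3/4$ on every $\eta$-noisy distribution with standard Gaussian marginal. Then it uses at least $c\,dk/(\epsilon(1-2\eta)^2)$ samples.*

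Theorem 1 is therefore optimal in $d,k,r,\epsilon$ up to logarithmic factors, whose exponents are large and not optimized. One factor of $1/(1-2\eta)$ remains between the two bounds.

### 1.3 Our Techniques

Learning each direction $W_i^\star-W_j^\star$ separately from $dk/\epsilon$ samples gives angular error about $\epsilon/k$. This is too large for a union bound over $k^2$ pairs, so we estimate the directions jointly.

**Sharing Information between Pairs.** We view pairs as edges and split them into pieces in which the lengths $\|W^\star_i-W^\star_j\|$ are known approximately, up to a common scale. Within a piece, the corrections to the directions are nearly linear in the unknown rows. The obstacle is variance: one sample can lie near many decision boundaries and carry correlated errors for all of them. Using random vertex subsets, we express the correction on each edge through the other edges, with very little weight on edges disjoint from it. The only costly correlations left come from *bundles*, which are nearly parallel edges with a common endpoint. We set a bundle aside once it is accurate on average.

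**From Averages to All Pairs.** A bundle that is accurate on average may still contain a bad edge. We give a geometric test that a fifth of its edges always pass. If a bad edge passes, then the previous round made an error twice as large in a nearby direction. This can be repeated only logarithmically many times. All errors are then confined to slabs of small total width. The argument applies to every matrix satisfying certain convex constraints, which yields a proper learner.

### 1.4 Related Work

**Robust Supervised Learning.** For $k=2$ the problem is to learn a halfspace with Massart noise [ABHU15, DKTZ20, ZSA20, ZL21]. Our warm start follows the stationary-point method of [DKTZ20], and our refinement uses the band gradients of [ZSA20, ZL21]. A better halfspace learner, such as that of [ZL21], improves the dependence on $\eta$ in the reduction of [FKKT22] but leaves the factor $kr$. The recent work [DIM26] treats a different problem, agnostic multiclass classification from top labels.

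**Label Ranking.** The closest work is [FKKT22]. We borrow its reduction to pairs and its conic program for assembling directions into a matrix. Nonparametric label ranking is studied in [FKP22], and learning an order from counterexamples in [AMM26].

**Graphs and Directions.** Recovering points from pairwise directions is the subject of parallel rigidity; see [OS15]. Vertex sampling in matrix-weighted graphs appears in [CKL22], and determinant potentials for leverage scores in [CMP16]. We also use ball growing [Awe85], exponentiated gradient updates [KW97], and the metric median trick [NY83].

## 2 Notation and Preliminaries

**General Notation.** We write $\theta(a,b)$ for the angle between two vectors and $P_a$ for the orthogonal projection onto $a^\perp$. The quantity $\alpha(a,b)=\sin\theta(a,b)=\|P_a-P_b\|$ is a metric on lines, and $\|P_ab\|=\alpha(a,b)\|b\|$. Unmarked norms are Euclidean or operator norms. Running time counts operations on real numbers. Put
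$$\beta=1-2\eta,\qquad L=C_0+\Big\lceil\log_2\frac{dk}{\epsilon\beta}\Big\rceil,\qquad \rho=\frac{\epsilon}{kL^{11}},\qquad s=\sqrt\beta\,\rho ,$$
where $C_0$ is a sufficiently large absolute integer. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_0$, so $O(1/L)$ is as small as we need. The notation $\widetilde O$ hides powers of $L$ and of $\log\log(3/\delta)$. From here on, $r$ denotes a radius.

**Rankings.** For an edge $e=(i,j)$, let $W_e=W_i-W_j$. Let $y_e=1$ if $\pi$ puts $i$ above $j$, and $y_e=-1$ otherwise. Reversing an edge negates its label and its vectors. The noise assumption says that
$$\operatorname{sgn}(W_e^\star\cdot x)\,\mathbf E[y_e\mid x]\ge\beta .$$

**Log-Concave Marginals.** We use only the following property of $x$.

**Fact 1** ([LV07, KLT09]). *For an absolute constant $C$, the projection of $x$ onto any subspace of dimension at most three has density at most $Ce^{-\|z\|/C}$ everywhere, and at least $1/C$ where $\|z\|\le1/C$.*

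**Lemma 1** (Bands). *Let $\omega,\omega'\in(0,1]$, let $a$ be a unit vector, and let $w,w'$ have norms in $[1,2]$. Put $I=\mathbf 1\{|w\cdot x|\le\omega\}$ and $I'=\mathbf 1\{|w'\cdot x|\le\omega'\}$.*

1. *$\mathbf E[I]=O(\omega)$ and $\mathbf E[(a\cdot x)^2I]=O(\omega)$.*
2. *$\mathbf E[(a\cdot x)^2II']=O\big(\omega\omega'/\max\{\omega,\omega',\alpha(w,w')\}\big)$.*
3. *Let $w^\star$ be a positive multiple of $W_e^\star$ with norm in $[1,2]$, and let $g=y_exI/\omega$. Then $\|\mathbf Eg\|=O(1)$ and $\mathbf Eg\cdot(w^\star-w)\ge\Omega(\beta)\,\alpha(w,w^\star)-O(\omega)$.*

*Proof.* For items 1 and 2, integrate the upper bound of Fact 1 over the span of $a,w,w'$. In the plane of $w,w'$, the two bands meet in a parallelogram of area $O(\omega\omega'/\alpha(w,w'))$. The other two cases of the maximum follow from item 1.

The bound on $\|\mathbf Eg\|$ follows from item 1 and Cauchy–Schwarz. Inside the band, $|w^\star\cdot x|\ge|P_ww^\star\cdot x|-2\omega$. The lower bound of Fact 1 therefore gives
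$$\mathbf E[y_e(w^\star\cdot x)I]\ge\beta\,\mathbf E[|w^\star\cdot x|I]\ge\Omega(\beta\omega)\,\alpha(w,w^\star)-O(\omega^2).$$
Finally, $\mathbf E[|w\cdot x|I]=O(\omega^2)$. ∎

## 3 Learning the Whole Ranking: Theorem 1

### 3.1 Improper Learning Algorithm

**Step 1: Warm Start.** The next two lemmas are proved in Appendix A.

**Lemma 2** (Warm Start). *From $\widetilde O(d\log(2/\delta)/(\beta^{5/2}s))$ samples one can efficiently compute unit vectors $u_e$ such that, with probability $1-\delta/2$, $\theta(u_e,W_e^\star)\le s/2$ for all $e$.*

We condition on this event. Call $W$ *admissible* if its rows are distinct and $\theta(W_e,u_e)\le s$ for all $e$. Put $\zeta=s/k^2$ and $\lambda_0=(\zeta/16k)^k/(16k^2)$.

**Lemma 3** (Conditioning). *The Frobenius unit ball contains a ball of radius $\zeta\lambda_0/10$ whose members $W$ satisfy $\|W_e\|\ge2\lambda_0$ and $\theta(W_e,W_e^\star)\le\zeta$ for all $e$.*

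This ball is feasible for the convex program
$$\|W\|_F\le1,\qquad u_e\cdot W_e\ge\max\{\lambda_0,\ \|W_e\|\cos s\}\quad\text{for all }e.\tag{1}$$
Hence the ellipsoid method finds a solution $U$ in polynomial time. Every solution is admissible.

**Step 2: Decomposing the Edges.** A *parallel class of width $r\ge s$* is a set of edges whose vectors $u_e$ are within $\alpha$-distance $r$ of a common unit vector.

A *piece* is a graph $(V,E)$ with a scale $R>0$ such that:

- $\ell_e:=\|U_e\|/R\in[1,1+1/L]$ for every $e\in E$;
- the rows $U_i$, $i\in V$, have diameter $O(LR)$;
- every admissible $W$ has a *normalized copy* $X$, obtained by translating and positively rescaling its rows, with $\|X_i-U_i/R\|\le\beta/L$ for all $i\in V$.

In particular, $\|X_e\|=\ell_e\pm2\beta/L$ for $e\in E$. The next lemma is proved in Appendix B.

**Lemma 4** (Decomposition). *The $\binom k2$ edges can be partitioned efficiently into parallel classes of total width $O(kL^8\rho)$ and pieces with $\sum|V|=O(kL^4)$.*

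**Step 3: Finding Bundles.** A *bundle* in a piece is a set $G=\{(i,j):i\in J\}$ of its edges with a common endpoint $j$, together with a unit vector $v_G$ such that $\theta(u_e,v_G)\le1/L$ for all $e\in G$. Its average error with respect to $W$ is
$$a_G(W)=\frac1{|G|}\sum_{e\in G}\theta(W_e,v_G).$$
The following lemma is the statistical core of the algorithm. It is proved in Section 4.

**Lemma 5** (Finding Bundles). *Let $E_0$ be a set of edges in a piece with $m$ vertices. An efficient procedure* `Bundles` *uses at most $L$ fresh batches of $\widetilde O(d\log(1/\delta')/(\beta^3\rho))$ samples each. It returns disjoint parallel classes and bundles that together contain at least half of $E_0$. The classes have total width at most $L^3m\rho$. With probability $1-L\delta'$, the bundles satisfy $\sum_Ga_G(W^\star)=O(Lm\rho)$.*

**Step 4: Selecting Safe Edges.** Suppose we hold reference unit vectors $\hat v_f$ for all pairs $f$. For a bundle $G$ as above and $i,l\in J$, let $t_{il}$ be the unit vector in the direction of $P_{v_G}\hat v_{(i,l)}$. Set $t_{il}=0$ if this projection vanishes or $i=l$. Then $t_{li}=-t_{il}$. Call the edge $(i,j)$ *safe* if
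$$\big\|\operatorname{avg}_{l\in J}t_{il}\big\|\le0.9 .$$

**Lemma 6** (Safe Edges). *At least a fifth of the edges of $G$ are safe. Moreover, let $W$ be admissible and let $e\in G$ be safe, with $\theta(W_e,v_G)>L\,a_G(W)$. Then some pair $f$ satisfies*
$$\theta(W_f,\hat v_f)\ge2\,\theta(W_e,v_G)\qquad\text{and}\qquad\alpha(W_e,W_f)\le101\,\theta(W_f,\hat v_f).$$

*Proof.* Let $n_i$ be a unit vector in the direction of $\operatorname{avg}_lt_{il}$. By antisymmetry,
$$\operatorname{avg}_i\|\operatorname{avg}_lt_{il}\|=\tfrac12\operatorname{avg}_{i,l}(n_i-n_l)\cdot t_{il}\le\tfrac12\big(\operatorname{avg}_{i,l}\|n_i-n_l\|^2\big)^{1/2}\le\tfrac1{\sqrt2}.$$
The unsafe fraction is thus at most $1/(0.9\sqrt2)<4/5$.

For the second claim, write $e=(i,j)$, $v=v_G$ and $\vartheta=\theta(W_e,v)$. Let $X$ be the normalized copy of $W$, and put $z_l=P_v(X_l-X_j)$. For $l\in J$, the vector $X_l-X_j$ is within $O(1/L)$ of $v$. Also, $\|z_l\|$ is within a factor two of $\theta(W_{(l,j)},v)$.

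Call $l\in J$ typical if $\theta(W_{(l,j)},v)\le100\,a_G(W)$. At least 99% of $J$ is typical, and a typical $l$ has $\|z_l\|=O(1/L)\|z_i\|$. Fix such an $l$ and let $f=(i,l)$. Then $\|X_f\|=O(1/L)$, while $P_vX_f=z_i-z_l$ has norm at least $\vartheta/4$. Therefore
$$\alpha(W_f,v)=\Omega(L\vartheta).$$

If $\theta(W_f,\hat v_f)\le\alpha(W_f,v)/100$, then $t_{il}$ is within $0.02$ of the unit vector along $z_i-z_l$, and so within $0.03$ of $z_i/\|z_i\|$. If this held for every typical $l$, we would have $\|\operatorname{avg}_lt_{il}\|\ge0.99\cdot0.97-0.01>0.9$, contradicting safety.

Hence some typical $l$ has $\theta(W_f,\hat v_f)>\alpha(W_f,v)/100\ge2\vartheta$. For this $l$, we get $\alpha(W_e,W_f)\le\vartheta+\alpha(W_f,v)\le101\,\theta(W_f,\hat v_f)$. ∎

---

**Algorithm 1** `ImproperRanking`

1. Compute the vectors $u_e$, the matrix $U$ and the decomposition of Lemma 4. Set $v_e^0=u_e$.
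2. For $t=1,\dots,L$, set $v_e^t=u_e$ on the classes of Lemma 4. In each piece $(V,E)$, start with $E_0=E$ and repeat until $E_0$ is empty:
   - Run `Bundles` on $E_0$.
   - Set $v_e^t=u_e$ on the returned classes.
   - In each returned bundle $G$, set $v_e^t=v_G$ on the edges that are safe for the reference vectors $v^{t-1}$.
   - Remove from $E_0$ the edges just assigned.
3. Return $v^L$ and all bundles created.

---

Each call assigns at least a tenth of $E_0$. So each piece makes $O(L)$ calls per round and $O(L^2)$ in total.

Call $W$ *consistent* if it is admissible and, in every piece $(V,E)$, the bundles created there satisfy $\sum_Ga_G(W)\le8L^4|V|\rho$.

**Lemma 7** (Consistent Matrices). *Every consistent $W$ satisfies*
$$\Pr_x\big[\exists e:\ \operatorname{sgn}(W_e\cdot x)\ne\operatorname{sgn}(v_e^L\cdot x)\big]\le\epsilon/2 .$$

*Proof.* A *cap* $(c,r)$ consists of a unit vector and a radius. It *covers* $(e,t)$ if $\alpha(W_e,c)\le r$ and $\theta(W_e,v_e^t)\le r$. Give each parallel class of width $r$ a cap of radius $2r$ about its common vector. Give each bundle the cap $(v_G,L\,a_G(W))$. By Lemmas 4 and 5 and consistency, the radii sum to $O(kL^9\rho)$.

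Suppose that $t\ge1$ and $(e,t)$ is not covered. Then $e$ was assigned in round $t$ as a safe edge, and Lemma 6 applies. It supplies a *parent* $(f,t-1)$ with at least twice the angular error, and with $\alpha(W_e,W_f)$ at most 101 times the parent's error.

Follow parents from $(e,L)$. There are two cases.

- The chain reaches a pair covered by a cap $(c,r)$. Errors double along the chain, so they sum to at most $2r$. Hence $(c,203r)$ covers $(e,L)$.
- The chain reaches round $0$, where all errors are at most $s$. Then $\theta(W_e,v_e^L)\le2^{-L}s\le s/k$, and we give $e$ its own cap of radius $s/k$.

Thus all pairs $(e,L)$ are covered by caps of total radius $O(kL^9\rho)$.

Let $w_e=W_e/\|W_e\|$ and let $(c,r)$ cover $(e,L)$. Then $\|w_e-v_e^L\|\le r$, and $\|w_e\mp c\|\le2r$ for one choice of sign. There are at most $k^2$ such difference vectors $z$. By Fact 1, with probability $1-\epsilon/4$ all of them satisfy $|z\cdot x|=O(L)\|z\|$. On this event, a sign disagreement on $e$ forces $|w_e\cdot x|=O(Lr)$, and hence $|c\cdot x|=O(Lr)$. A union bound over the caps, using Lemma 1, bounds the probability of disagreement by $\epsilon/4+O(kL^{10}\rho)\le\epsilon/2$. ∎

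### 3.2 Proper Learning Algorithm: Theorem 1

Run Algorithm 1. In each piece $(V,E)$, fix an edge $e_0$ and add to program (1) the convex constraint
$$\sum_G\frac1{|G|}\sum_{e\in G}\|P_{v_G}W_e\|\le4L^4|V|\rho\ (u_{e_0}\cdot W_{e_0}),\tag{2}$$
where $G$ ranges over the bundles created in that piece. Output a solution of (1)–(2).

*Proof of Theorem 1.* All pieces share their samples: within a round, the $a$-th batch requested by each piece is the same batch. The input to a request depends only on earlier batches, so Lemma 5 applies to every call. With $\delta'=\delta/\mathrm{poly}(k,L)$, all calls succeed with probability $1-\delta/2$.

There are $O(L^3)$ batches. Since $\beta^{5/2}s=\beta^3\rho$, the total number of samples, including the warm start, is $\widetilde O(d\log(2/\delta)/(\beta^3\rho))$, as claimed.

When all calls succeed, each piece has $\sum_Ga_G(W^\star)\le L^4|V|\rho$. So $W^\star$ is consistent.

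For admissible $W$, the definitions of a piece and a bundle show that $\|P_{v_G}W_e\|/(u_{e_0}\cdot W_{e_0})$ is within a factor two of $\theta(W_e,v_G)$. So every solution of (1)–(2) is consistent.

A piece creates $O(L^2|V|^2)$ bundles. Every $W$ in the ball of Lemma 3 therefore has $\sum_Ga_G(W)\le2L^4|V|\rho$, and satisfies (2). Hence the ellipsoid method finds a solution $W$ in polynomial time.

Apply Lemma 7 to $W$ and to $W^\star$. Outside a set of probability $\epsilon$, both order every pair as $v^L$ does, so their rankings coincide. ∎

## 4 Finding Bundles: Lemma 5

### 4.1 Expressing an Edge through the Others

Consider a graph on $m$ vertices with a unit vector $v_e$ on each edge. Define $A_eX=P_{v_e}X_e$ for $X\in\mathbb R^{m\times d}$. The key feature of the next lemma is the factor $p^2$ for disjoint edges.

**Lemma 8** (Local Representation). *Let $p\in[1/m,1]$ be a power of $1/2$, and let $\mu>0$. One can efficiently delete at most $4m\log(1+m/\mu)/p$ edges and compute $d\times d$ matrices $Q_{ef}$, indexed by the remaining edges, such that:*

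1. *$Q_{ef}$ has range in $v_e^\perp$, and $\|Q_{ef}\|\le2p$;*
2. *$\|\sum_fQ_{ef}A_fX-A_eX\|\le2\sqrt\mu\,\|X\|_F$ for all $e$ and $X$;*
3. *for every $f$,*
$$\sum_{e:\,e\cap f\ne\emptyset}\|Q_{ef}\|_F^2\le4pd,\qquad\sum_{e:\,e\cap f=\emptyset}\|Q_{ef}\|_F^2\le4p^2d .$$

*Proof.* Let $S$ contain each vertex with probability $p$, four-wise independently. The standard construction from cubic polynomials over a binary field has $O(m^4)$ outcomes, so expectations over $S$ can be computed exactly.

Let $\chi_e$ be the signed incidence vector of $e$, so that $A_e=\chi_e^\top\otimes P_{v_e}$. On the coordinates belonging to $S$, define
$$H_S=\mu I+\sum_{e\subseteq S}A_e^\top A_e,\qquad K_S=\mu I+\sum_{e\subseteq S}\chi_e\chi_e^\top .$$
Note that $H_S\preceq K_S\otimes I$. Put $\Pi^S_{ef}=A_eH_S^{-1}A_f^\top$ if $e\cup f\subseteq S$, and $\Pi^S_{ef}=0$ otherwise. The block matrix $\Pi^S$ satisfies $0\preceq\Pi^S\preceq I$.

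Let $D_e=\mathbf E[\Pi^S_{ee}\mid e\subseteq S]$. While some edge has $\|D_e\|>1/2$, delete it and recompute.

**Counting Deletions.** Consider the potential
$$\Psi_S=\log\det(H_S/\mu)-(d-2)\log\det(K_S/\mu).$$
It is at most $2\log\det(K_S/\mu)\le2|S|\log(1+m/\mu)$.

Suppose we delete any edge $e\subseteq S$, obtaining $H'$ and $K'$. Let $T=A_eH'^{-1}A_e^\top$ and $t=\chi_e^\top K'^{-1}\chi_e$. Since $H'\preceq K'\otimes I$, we have $T\succeq tP_{v_e}$. So $T$ has $d-1$ eigenvalues that are at least $t$. Also, $\Pi_{ee}^S=T(I+T)^{-1}$ before the deletion. By the determinant lemma, $\Psi_S$ drops by
$$\log\det(I+T)-(d-2)\log(1+t)\ge\log(1+\|T\|)\ge\|\Pi^S_{ee}\|.$$
The potential is zero for the empty graph, so it is always nonnegative. Each of our deletions lowers $\mathbf E\Psi_S$ by at least $p^2/2$, and initially $\mathbf E\Psi_S\le2pm\log(1+m/\mu)$. This gives the stated count.

**The Matrices.** Set $Q_{ee}=0$ and, for $f\ne e$,
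$$Q_{ef}=(I-D_e)^{-1}\,\mathbf E[\Pi^S_{ef}\mid e\subseteq S].$$
The first factor preserves $v_e^\perp$ and has norm at most two. Since $\Pr[f\subseteq S\mid e\subseteq S]\le p$, item 1 follows.

For $e\subseteq S$ we have
$$\sum_f\Pi^S_{ef}A_fX=A_eX-\mu A_eH_S^{-1}X_S,$$
where $X_S$ consists of the rows in $S$. Moreover $\|\mu A_eH_S^{-1}\|\le\mu\|H_S^{-1/2}\|\le\sqrt\mu$. Take the conditional expectation, move the term $f=e$ to the right, and multiply by $(I-D_e)^{-1}$. This proves item 2.

Finally, let $a=|f\setminus e|\in\{1,2\}$. Cauchy–Schwarz gives $\|Q_{ef}\|_F^2\le4p^{a-2}\,\mathbf E\|\Pi^S_{ef}\|_F^2$. Since $\|\Pi^S\|\le1$, we have $\sum_e\|\Pi^S_{ef}\|_F^2\le d\,\mathbf 1\{f\subseteq S\}$. Summing over $e$ proves item 3. ∎

### 4.2 Halving the Average Error

Fix a piece with $m$ vertices and a set $E_0$ of $M=\tau m$ of its edges, where $\tau>L^3$.

**Lemma 9** (Halving). *Let $b\in[\rho/\tau,\rho]$ and $F\subseteq E_0$. Suppose that unit vectors $(v_e)_{e\in F}$ satisfy*
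$$\theta(v_e,u_e)\le2s\ \text{ for all }e,\qquad\sum_{e\in F}\theta(v_e,W_e^\star)\le bM.\tag{3}$$
*Suppose also that, for every $e\in F$ and each endpoint $j$ of $e$,*
$$\sum_{e'\in F:\,j\in e'}\frac1{b+\alpha(v_e,v_{e'})}=O\Big(\frac{L\tau}\rho\Big),\qquad\sum_{e'\in F}\frac1{b+\alpha(v_e,v_{e'})}=O\Big(\frac{L\tau^2}\rho\Big).\tag{4}$$
*Using $O(dL^{12}\log(1/\delta')/(\beta^3\rho))$ fresh samples, one can efficiently delete $O(M/L^2)$ edges and compute new vectors on the rest that, with probability $1-\delta'$, satisfy (3) with $b/2$ in place of $b$.*

*Proof.* Apply Lemma 8 with $p\in(L^3/(2\tau),L^3/\tau]$ and $\sqrt\mu=\beta\rho/(kL)^2$. It deletes $O(mL/p)=O(M/L^2)$ edges. All sums below range over the remaining edges. Put $B=bM$.

**The Linear Model.** For $\xi=(\xi_f)_f$ with $\xi_f\in\mathbb R^d$, write $\|\xi\|_1=\sum_f\|\xi_f\|$. For $\|\xi\|_1\le2B$, define
$$w_e(\xi)=\ell_ev_e+(Q\xi)_e,\qquad(Q\xi)_e=\sum_fQ_{ef}\xi_f .$$
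Here $(Q\xi)_e\perp v_e$ and $\|(Q\xi)_e\|\le4pB\le4L^3m\rho\le1/10$.

Let $X$ be the normalized copy of $W^\star$ on the piece, translated so that $\|X\|_F=O(L\sqrt k)$. Put $\xi_e^\star=A_eX$. By (3), $\|\xi^\star\|_1\le2B$. The true direction of $e$ is represented by
$$w_e^\star=\frac{\ell_eX_e}{v_e\cdot X_e}=\ell_ev_e+\big(1\pm O(\beta/L)\big)\xi_e^\star .$$
Here we used $\|X_e\|=\ell_e\pm2\beta/L$, $\theta(v_e,X_e)\le3s$ and $s^2\le\beta/L$. By item 2 of Lemma 8 and $b\ge\rho/k$,
$$\sum_e\|w_e(\xi^\star)-w_e^\star\|=O(\beta B/L).\tag{5}$$

Both $w_e=w_e(\xi)$ and $w_e^\star$ lie in the hyperplane $\{z:v_e\cdot z=\ell_e\}$, within $1/10$ of $\ell_ev_e$. Hence
$$\tfrac14\|w_e-w_e^\star\|\le\alpha(w_e,w_e^\star)\le\theta(w_e,w_e^\star)\le\|w_e-w_e^\star\|.$$
It therefore suffices to make the convex function $\operatorname{err}(\xi)=\sum_e\|w_e(\xi)-w_e^\star\|$ at most $B/2$.

**The Update Direction.** Given $\xi$ and one sample, set
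$$\omega_e=\frac\beta L\big(b+\|(Q\xi)_e\|\big),\qquad I_e=\mathbf 1\{|w_e\cdot x|\le\omega_e\},$$
$$g_e=\frac{y_exI_e}{\omega_e},\qquad h_f=\sum_eQ_{ef}^\top g_e .$$
We have $\sum_e\omega_e\le(\beta/L)(\operatorname{err}(\xi)+4B)$. Item 3 of Lemma 1 and (5) then give
$$\mathbf E\langle h,\xi^\star-\xi\rangle=\sum_e\mathbf Eg_e\cdot\big(w_e(\xi^\star)-w_e(\xi)\big)\ge\Omega(\beta)\operatorname{err}(\xi)-O(\beta B/L).\tag{6}$$

**Its Second Moment.** The bands widen as $w_e$ moves away from $v_e$, and this lets us use (4) at every $\xi$. Indeed, $\alpha(v_e,w_e)\le\|(Q\xi)_e\|$, so
$$b+\alpha(v_e,v_{e'})\le\frac{3L}\beta\max\{\omega_e,\omega_{e'},\alpha(w_e,w_{e'})\}.$$
Let $F'$ be any set of edges. Expand the square below, use $|a\cdot a'|\le(\|a\|^2+\|a'\|^2)/2$, and apply item 2 of Lemma 1 to the columns of $Q_{ef}$:
$$\begin{aligned}\mathbf E\Big\|\sum_{e\in F'}Q_{ef}^\top g_e\Big\|^2&\le\sum_{e,e'\in F'}\frac{\mathbf E[\|Q_{ef}^\top x\|^2I_eI_{e'}]}{\omega_e\omega_{e'}}\\&\le O\Big(\frac L\beta\Big)\sum_{e\in F'}\|Q_{ef}\|_F^2\sum_{e'\in F'}\frac1{b+\alpha(v_e,v_{e'})}.\end{aligned}$$
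This bound holds for arbitrary correlations between the labels.

Split the edges into three sets: those at one endpoint of $f$, those at the other, and those disjoint from $f$. By (4), item 3 of Lemma 8 and $p\tau\le L^3$,
$$\mathbf E\|h_f\|^2\le O\Big(\frac L\beta\Big)\Big(pd\,\frac{L\tau}\rho+p^2d\,\frac{L\tau^2}\rho\Big)\le\nu:=\frac{dL^9}{\beta\rho}.\tag{7}$$

**The Iteration.** Let $n=\lceil L^3\nu/\beta^2\rceil$, $\lambda=\sqrt{L/(n\nu)}$ and
$$\Phi(z)=\frac{2B}\lambda\log\sum_f\cosh(\lambda\|z_f\|).$$
Start from $z^0=0$. For $t=1,\dots,n$, let $\xi^t=\nabla\Phi(z^{t-1})$, which has $\|\xi^t\|_1\le2B$. Compute $h^t$ at $\xi^t$ from a fresh sample. Put $\tilde h_f^t=h_f^t\,\mathbf 1\{\lambda\|h_f^t\|\le1\}$ and $z^t=z^{t-1}+\tilde h^t$.

The Hessian of $z\mapsto\cosh\|z\|$ is at most $\cosh\|z\|\cdot I$. Taylor's theorem and $\log(1+a)\le a$ therefore give
$$\Phi(z^t)\le\Phi(z^{t-1})+\langle\xi^t,\tilde h^t\rangle+O(B\lambda)\sum_fq_f^t\|\tilde h_f^t\|^2 .$$
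Here $q_f^t\propto\cosh(\lambda\|z_f^{t-1}\|)$ is a probability vector fixed before sample $t$ is drawn. By (7), the last term has expectation $O(B\lambda\nu)$.

Also by (7), the conditional expectation of $\|h_f^t-\tilde h_f^t\|$ is at most $\lambda\nu$. Moreover, $\Phi(0)=O(BL/\lambda)$ and $\Phi(z)\ge\langle z,\xi^\star\rangle-O(B/\lambda)$. Summing over $t$ gives
$$\frac1n\sum_t\mathbf E\langle h^t,\xi^\star-\xi^t\rangle\le O\Big(\frac{BL}{\lambda n}+B\lambda\nu\Big)=O(\beta B/L).$$
By (6) and convexity, the average iterate $\bar\xi$ has $\mathbf E\operatorname{err}(\bar\xi)=O(B/L)$. Thus $\operatorname{err}(\bar\xi)\le B/6$ with probability at least $3/4$.

**Boosting the Confidence.** Make $O(\log(1/\delta'))$ independent runs. Choose one that is within $B/3$ of a majority of the runs in the metric $\sum_e\|w_e-w'_e\|$. With probability $1-\delta'$, such a run exists and has error at most $B/2$. Normalize its vectors. Replace by $u_e$ any vector at angle more than $2s$ from $u_e$; this only decreases its error. ∎

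### 4.3 The Proof of Lemma 5

Write $|E_0|=M=\tau m$. If $\tau\le L^3$, return every edge as a class of width $s$. The total width is at most $L^3m\rho$. Otherwise proceed as follows.

**Removing Popular Directions.** Suppose that, for some remaining edge $e_0$ and some $r\in\{\rho,2\rho,4\rho,\dots\}$, at least $\tau r/\rho$ remaining edges have $\alpha(u_e,u_{e_0})\le r$. Remove them as a class of width $r$, and repeat while possible.

The widths sum to at most $M\rho/\tau=m\rho$. Summing over the $O(L)$ dyadic radii shows that every remaining edge $e$ satisfies
$$\sum_{e'}\frac1{\rho+\alpha(u_e,u_{e'})}=O(L\tau/\rho).\tag{8}$$

**Phases.** Start with $v_e=u_e$ and $b=\rho$, so that (3) holds. While $b>\rho/\tau$, perform two steps.

1. Look for a vertex $j$, a remaining edge $e_0=(i_0,j)$ and a radius $r\in\{b,2b,4b,\dots\}$ such that at least $\tau r/\rho$ remaining edges $e=(i,j)$ have $\theta(v_e,v_{e_0})\le r$. Remove these edges as a bundle with $v_G=v_{e_0}$. Repeat while possible.
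2. Apply Lemma 9 to the remaining edges, and halve $b$.

At the end, return each remaining edge $e$ as a bundle of size one with vector $v_e$.

**Analysis.** The sets removed in step 1 are bundles, because $r\le m\rho$ and so $\theta(u_e,v_G)\le r+2s\le1/L$.

We check (4) after step 1. Fix $e$, an endpoint $j$ and a dyadic radius $r\ge b$. The edges at $j$ with $\alpha(v_e,v_{e'})\le r$ form two groups, near $v_e$ and near $-v_e$. Each group has angular diameter at most $4r$, and so has fewer than $4\tau r/\rho$ members. Summing over radii gives the first bound in (4). The second follows from (8), since
$$\rho+\alpha(u_e,u_{e'})\le5\rho+\alpha(v_e,v_{e'})\le5\tau\big(b+\alpha(v_e,v_{e'})\big).$$

There are at most $L$ phases, so Lemma 9 deletes $O(M/L)\le M/2$ edges in total. With probability $1-L\delta'$, condition (3) holds throughout. A bundle removed at radius $r$ has $|G|\ge\tau r/\rho\ge\tau b/\rho$. Hence
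$$a_G(W^\star)\le\frac{|G|\rho}\tau+\frac\rho{\tau b}\sum_{e\in G}\theta(v_e,W_e^\star).$$
By (3), these terms sum to at most $2m\rho$ in each phase. The final bundles of size one contribute at most $bM\le m\rho$. The total is $O(Lm\rho)$. ∎

**Conclusion.** For fixed $\eta$, learning the whole ranking efficiently takes no more samples than learning its top label, up to logarithmic factors. It remains open whether an efficient algorithm can also attain the $(1-2\eta)^{-2}$ dependence of Theorem 2.

## A Warm Start and Conditioning

### A.1 The Proof of Lemma 2

All edges use the same samples. Fix $e$, and write $y=y_e$ and $w^\star=W_e^\star/\|W_e^\star\|$. Put $\omega=\sqrt\beta\,s/L$ and $\phi(a)=\max\{0,1-|a|\}$. On the unit sphere, consider
$$F(w)=\frac1n\sum_{t=1}^ny_t\int_0^{w\cdot x_t/\omega}\phi(a)\,da,\qquad\nabla F(w)=\frac1{n\omega}\sum_{t=1}^ny_t\,\phi(w\cdot x_t/\omega)\,x_t .$$

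**Uniform Convergence.** For unit $w,q$, Fact 1 shows that $Z=y\,\phi(w\cdot x/\omega)(q\cdot x)/\omega$ satisfies $\mathbf E|Z|^j\le j!\,O(1/\omega)^{j-1}$ for all $j\ge2$. By Bernstein's inequality, its empirical mean deviates by more than $\beta/(2L)$ with probability at most $2\exp(-\Omega(n\omega\beta^2/L^2))$.

With probability $1-\delta/8$, all samples have norm $O(\sqrt d\log(nd/\delta))$. Then $\nabla F$ has polynomially bounded norm and Lipschitz constant. Take a union bound over a net of pairs $(w,q)$ and over the edges. With $n=\widetilde O(d\log(2/\delta)/(\omega\beta^2))$ and total failure probability $\delta/4$, we obtain
$$\|\nabla F(w)-\mathbf E\nabla F(w)\|\le\beta/L\quad\text{for all unit }w .$$

**Stationary Points.** Since $|F|\le1$ and its gradient is polynomially bounded and Lipschitz, gradient ascent on the sphere finds $w$ with $\|P_w\nabla F(w)\|\le\beta/L$ in polynomial time.

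Suppose that $\alpha(w,w^\star)\ge s/4$, and let $q$ be the unit vector along $P_ww^\star$. In the band $|w\cdot x|\le\omega$, the signs of $w^\star\cdot x$ and $q\cdot x$ agree unless $|q\cdot x|\le4\omega/s$. Fact 1 then gives
$$q\cdot\mathbf E\nabla F(w)\ge\Omega(\beta)-O(\omega^2/s^2)=\Omega(\beta).$$
But the left side is at most $2\beta/L$, a contradiction. So one of $\pm w$ is within angle $s/2$ of $w^\star$.

**The Sign.** For the correct sign, consider the statistic $y\operatorname{sgn}(w\cdot x)\mathbf 1\{|w\cdot x|\ge1/L\}$. Its indicator equals one with probability at least $1/2$. On that event, $w$ and $w^\star$ disagree only if $|(w-w^\star)\cdot x|\ge1/L$. By Fact 1 and $s\le L^{-3}$, this has probability at most $\beta/8$. The statistic thus has mean at least $\beta/4$, and it is odd in $w$. So $O(\log(k/\delta)/\beta^2)$ fresh samples determine all the signs with probability $1-\delta/4$. ∎

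### A.2 The Proof of Lemma 3

Take a Euclidean minimum spanning tree of the rows of $W^\star$, with edge lengths $t_1\ge\dots\ge t_{k-1}$. Put $K=16k/\zeta$. Define new lengths by
$$t_1'=\frac1{2k^2},\qquad\frac{t'_{a+1}}{t'_a}=\max\Big\{\frac{t_{a+1}}{t_a},\frac1K\Big\}.$$
Rebuild the tree from the origin with the old directions and the new lengths. This gives a matrix $W'$ with $\|W'\|_F\le1/2$.

For a pair $e$, let $a$ be the smallest index on its tree path. Minimality of the tree gives $\|W_e^\star\|\ge t_a$. For any other index $b$ on the path, the ratios $t_b/t_a$ and $t'_b/t'_a$ are either equal or both at most $1/K$. Hence
$$\|W'_e/t'_a-W_e^\star/t_a\|\le k/K=\zeta/16 .$$
It follows that $\theta(W'_e,W_e^\star)\le\zeta/2$ and $\|W'_e\|\ge t'_a/2\ge4\lambda_0$. The ball of radius $\zeta\lambda_0/10$ about $W'$ has the required properties. ∎

## B Decomposing the Edges

We first show that approximate directions determine a set of rows, unless the rows are almost collinear.

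**Lemma 10** (Rigidity). *Let the rows $U_i$, $i\in V$, have diameter $\Lambda=\|U_p-U_q\|>0$. Let $h$ be their largest distance from the line through $U_p$ and $U_q$. If $h\ge300s\Lambda$, then every admissible $W$ has a translated and positively rescaled copy $X$ with $\max_{i\in V}\|X_i-U_i\|\le150s\Lambda^2/h$.*

*Proof.* Normalize so that $X_p=U_p$ and $\|X_q-X_p\|=\Lambda$. Put $\Delta=X-U$, $D=\max_{i\in V}\|\Delta_i\|$ and $\kappa=2s(\Lambda+2D)$. Write $P_{ij}=P_{U_i-U_j}$. Corresponding edges of $X$ and $U$ make an angle of at most $2s$. Hence
$$\|P_{ij}(\Delta_i-\Delta_j)\|\le\kappa,\qquad\Delta_p=0,\qquad\|\Delta_q\|\le\kappa .$$
We use the triangle inequality for $\alpha$ in the form
$$\alpha(a,b)\|z\|\le\|P_az\|+\|P_bz\|.\tag{9}$$

Let $i\ne p,q$, and let $h_i$ be the distance of $U_i$ from the line. Then $\|P_{ip}\Delta_i\|\le\kappa$, $\|P_{iq}\Delta_i\|\le2\kappa$ and $\alpha(U_i-U_p,U_i-U_q)\ge h_i/\Lambda$. By (9),
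$$h_i\|\Delta_i\|\le3\kappa\Lambda .$$
Some $j\in\{p,q\}$ has $\|U_i-U_j\|\ge\Lambda/2$, and so $\|P_{ij}-P_{pq}\|\le2h_i/\Lambda$. This gives $\|P_{pq}\Delta_i\|\le8\kappa$.

If $h_i\ge h/2$, then $\|\Delta_i\|\le6\kappa\Lambda/h$. Otherwise choose $l$ with $h_l=h$, so that $\alpha(U_i-U_l,U_p-U_q)\ge h/(2\Lambda)$. Then (9) gives $\|\Delta_i-\Delta_l\|\le34\kappa\Lambda/h$, while $\|\Delta_l\|\le3\kappa\Lambda/h$.

In all cases $D\le37\kappa\Lambda/h=74s\Lambda(\Lambda+2D)/h$. Rearranging, using $h\ge300s\Lambda$, proves the claim. ∎

*Proof of Lemma 4.* The scales are the integer powers of $1+1/L$. An edge has scale $R$ if $R\le\|U_e\|<(1+1/L)R$. Let $N_i(t)$ count the rows of $U$ within distance $t$ of $U_i$. Call $i$ *active* at scale $R$ if $N_i(4R)\ge2N_i(sR)$.

The count $N_i$ can double at most $\log_2k$ times, and a range of ratio $4/s$ contains $O(L^2)$ scales. So each vertex is active at $O(L^3)$ scales.

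**Edges with an Inactive Endpoint.** Two vertices inactive at scale $R$ cannot be at a distance in $(2sR,3R]$. Otherwise their balls of radius $sR$ would be disjoint and would lie in both balls of radius $4R$, making the vertex with the smaller count active.

Consequently every edge of scale $R$ has an active endpoint. Moreover, the inactive vertices joined to an active $i$ by edges of scale $R$ are within $2sR$ of one another. These edges form one parallel class of width $O(s)$. All such classes have total width $O(kL^3s)$.

**Edges with Two Active Endpoints.** Work in the graph of such edges at scale $R$. From a non-isolated vertex, grow a breadth-first ball until the edges leaving it are no more numerous than the edges inside. Each earlier step doubles the number of inside edges, so the radius is $O(\log k)$.

Make the inside edges a cluster, set aside the leaving edges, delete the ball, and continue. The clusters are vertex-disjoint, and at most half of the edges are set aside. Repeat on those edges, $O(\log k)$ times in all. Over all scales, the clusters have total size $O(kL^4)$, and each has diameter $\Lambda=O(LR)$.

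**Classifying the Clusters.** Consider a cluster with $m$ vertices, and define $h$ as in Lemma 10.

- If $m\le1/\sqrt\beta$, make every edge a class of width $s$. The total width is at most $m^2s\le m\rho$.
- Otherwise, if $h\le L^4sR/\beta$, all edges form one class of width $O(L^4s/\beta)=O(L^4m\rho)$.
- In the remaining case, Lemma 10 applies and gives displacement $O(\beta R/L^2)\le\beta R/L$. Dividing by $R$ shows that the cluster is a piece.

The classes have total width $O(kL^8\rho)$. ∎

## C The Lower Bound: Theorem 2

**The Instances.** Let $K=\lfloor k/2\rfloor$ and $d'=d-2$, and write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d'}$. Let $p_1,\dots,p_K$ be equally spaced points on the unit circle, with unit tangents $t_1,\dots,t_K$. Draw $z_1,\dots,z_K$ independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$.

Put $\gamma=C_1\epsilon/K$ for a large constant $C_1$, and assume $C_1\epsilon\le1$. Let $w_a=(t_a,\gamma z_a)$. The rows of $W^\star$ are the twins $(p_a,0)\pm\kappa w_a$, together with a zero row if $k$ is odd. Here $\kappa>0$ tends to zero.

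Suppose that the numbers $0,p_1\cdot x',\dots,p_K\cdot x'$ are pairwise more than $4\kappa\|x\|$ apart. Then twins are adjacent in the true ranking, and we swap each pair of twins independently with probability $\eta$. For other $x$ we add no noise. This distribution is $\eta$-noisy.

As $\kappa\to0$, it converges in total variation, uniformly in $z$, to a limit model. In that model the ranking is a function of $x$ and of bits $y_1,\dots,y_K$, where $y_a$ is $\operatorname{sgn}(w_a\cdot x)$ flipped independently with probability $\eta$. The true top label also converges in probability. So the learner achieves error $2\epsilon$ with probability at least $2/3$ in the limit model.

**Learning Requires Information.** The top label is one of the twins $a$ on the cell
$$\mathcal C_a=\{x:\ |t_a\cdot x'|\le\tan(\pi/K)\,p_a\cdot x'\}.$$
Take two values $z_a\ne\tilde z_a$. With constant probability,
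$$p_a\cdot x'\ge1,\qquad|z_a\cdot x''|,\ |\tilde z_a\cdot x''|\le3,\qquad|(z_a-\tilde z_a)\cdot x''|\ge\|z_a-\tilde z_a\|/2 .$$
Given this event, the independent Gaussian $t_a\cdot x'$ lies between $-\gamma z_a\cdot x''$ and $-\gamma\tilde z_a\cdot x''$ with probability $\Omega(\gamma\|z_a-\tilde z_a\|)$. Such a point belongs to $\mathcal C_a$, because $3\gamma\le\pi/K$. So the two top labels differ on a subset of $\mathcal C_a$ of measure $\Omega(\gamma\operatorname{Ham}(z_a,\tilde z_a)/d')$, where $\operatorname{Ham}$ is Hamming distance.

Decode $\hat z_a$ as the value whose top label agrees best with the learner's hypothesis on $\mathcal C_a$. If the hypothesis has error at most $2\epsilon$, the triangle inequality gives
$$\operatorname{Ham}(\hat z,z)=O(\epsilon d'/\gamma)\le Kd'/10$$
for large enough $C_1$. A Hamming ball of this radius contains at most a $2^{-0.53Kd'}$ fraction of the cube. By Fano's inequality, the sample carries at least $\frac23\cdot0.53\,Kd'-1\ge Kd'/10$ bits of information about $z$. The last step uses $Kd'\ge4$.

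**Each Sample Carries Little Information.** Fix $x$. Let $q$ be the probability over $z_a$ that $w_a\cdot x$ and $t_a\cdot x'$ have different signs. Hoeffding's inequality gives
$$q\le\exp\Big(-\frac{d'(t_a\cdot x')^2}{2\gamma^2\|x''\|^2}\Big).$$
Integrating over $t_a\cdot x'$ and then over $x''$ yields $\mathbf E_x\sqrt q=O(\gamma)$.

Given $x$, the mutual information between $z_a$ and $y_a$ is $O(\beta^2\sqrt q)$. For $\beta\le1/2$, it is at most $q\,\mathrm{KL}(\mathrm{Ber}(\eta)\,\|\,\mathrm{Ber}(1-\eta))=O(\beta^2q)$. For $\beta>1/2$, it is at most the binary entropy of $q$, which is $O(\sqrt q)$.

The features are independent of $z$, and all observed bits are independent given $z$ and the features. Therefore $N$ samples carry $O(NK\beta^2\gamma)=O(N\beta^2\epsilon)$ bits about $z$. Comparing the two bounds gives $N=\Omega(dk/(\epsilon\beta^2))$. ∎
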